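# A fourth root law for conditional means and Cramér type moderate deviations for bounded stationary sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be the partial sums of a centered, bounded, adapted stationary sequence, and let $v_n=\max_{k\le n}\|\mathbf E[S_k^2|\mathcal F_0]-k\sigma^2\|_\infty$ with $\sigma>0$. When $v_n=o(n)$, we prove that $\|\mathbf E[S_n|\mathcal F_0]\|_\infty=O((n(1+v_n))^{1/4})$, and we show that this order is attained. We deduce Cramér type moderate deviations with an error term of the form known for martingales, with no assumption on conditional means. For bounded $v_n$ they give Gaussian tails in the optimal range $o(n^{1/6})$. If $v_n=O(n^b)$ with $1/5<b<1$, the worst-case Berry–Esseen rate is exactly $n^{-5(1-b)/8}$.

## 1. Introduction

Let $(X_i)_{i\in\mathbf Z}$ be a stationary sequence of centered bounded random variables, adapted to a stationary filtration $(\mathcal F_i)_{i\in\mathbf Z}$. Given $\sigma>0$, write
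$$S_n=\sum_{i=1}^nX_i\qquad\text{and}\qquad W_n=\frac{S_n}{\sigma\sqrt n}.$$
A Cramér type moderate deviation result compares $\mathbf P(W_n\ge x)$ with the normal tail $1-\Phi(x)$ over a growing range of $x$. For bounded i.i.d. variables of variance $\sigma^2$ the ratio tends to $1$ for $0\le x=o(n^{1/6})$, and in general no further.

For martingales, such results were proved by Grama and Haeusler [7] and by Fan, Grama and Liu [6], following the Berry–Esseen bound of Bolthausen [1]. For bounded stationary sequences, Dedecker, Merlevède, Peligrad and Utev [2] established the moderate deviation principle under the two conditions
$$\sum_{n\ge1}n^{-3/2}\|\mathbf E[S_n|\mathcal F_0]\|_\infty<\infty,\tag{1}$$
$$\|n^{-1}\mathbf E[S_n^2|\mathcal F_0]-\sigma^2\|_\infty\to0 .$$
Fan [4] gave a Cramér type version, whose largest stated range is $o(n^{1/14}/\sqrt{\ln n})$. A self-normalized version is in [5]. Rates in the central limit theorem are in Rio [11] and in Dedecker, Merlevède and Rio [3]. Recently Jirak [8] obtained the optimal relative error $O((1+x^3)/\sqrt n)$ for functions of i.i.d. innovations, under conditions on coupling coefficients. Each of these results assumes the martingale property or a condition that controls $\mathbf E[S_n|\mathcal F_0]$.

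The bound of [4] has separate terms for the conditional mean and for the conditional second moment. We ask whether these quantities can really vary separately. If only the error in the conditional second moment is known, how large can the conditional mean be, and how accurate is the normal approximation? We find that a relative error $\delta\ge1/n$ in the second moment allows a normalized conditional mean of order $\delta^{1/4}$, and no more. This mean gives the first correction to the conditional law of $W_n$. The correction disappears on averaging.

Our approach uses no martingale approximation. Its starting point is the product used by McLeish [10], for which
$$\prod_{j=1}^n(1+\lambda X_j)=1+\lambda S_n+\lambda^2\sum_{j=1}^nX_j(S_n-S_j)\prod_{i<j}(1+\lambda X_i).$$
If $\mathbf E[S_k^2|\mathcal F_0]=k\sigma^2$ for all $k$, polarization shows that the last sum has conditional mean zero. The product is nonnegative for $|\lambda|\le1/\|X_0\|_\infty$, so $|\mathbf E[S_n|\mathcal F_0]|\le\|X_0\|_\infty$. To make this argument stable we replace block sums by variables that are bounded above. We then use Lindeberg's method in the form given by Bolthausen [1], with dyadic decompositions in the spirit of [3]. The examples are built from the discrete three-dimensional Bessel walk and from a product of Salem and Zygmund [12].

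Section 2 contains the main results, Section 3 two applications, and Section 4 the proofs.

## 2. Main results

Throughout, $X_i=X_0\circ T^i$ and $\mathcal F_i=T^{-i}\mathcal F_0$, where $T$ is an invertible bimeasurable transformation preserving $\mathbf P$ and $\mathcal F_0\subseteq T^{-1}\mathcal F_0$. The variable $X_0$ is centered, bounded and $\mathcal F_0$-measurable. Let $\varphi=\Phi'$, and denote
$$v_n=\max_{1\le k\le n}\big\|\mathbf E[S_k^2|\mathcal F_0]-k\sigma^2\big\|_\infty,\qquad \epsilon_n=\Big(\frac{v_n+\|X_0\|_\infty^2}{n\sigma^2}\Big)^{1/2},\qquad \mu_n=\mathbf E[W_n|\mathcal F_0].$$

The first theorem bounds the conditional mean by the conditional second moments.

**Theorem 2.1.** *(i) If $\epsilon_n\le1$, then $\|\mu_n\|_\infty\le61\sqrt{\epsilon_n}$, that is,*
$$\|\mathbf E[S_n|\mathcal F_0]\|_\infty\le61\,\big(n\sigma^2(v_n+\|X_0\|_\infty^2)\big)^{1/4}.$$

*(ii) Let $(w_n)$ be nondecreasing, with $w_1=1$ and $w_n/n$ nonincreasing. There are a centered stationary sequence with values in $\{-1,1\}$ and a filtration as above such that, with $\sigma=1$ and an absolute constant $C$,*
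$$v_n\le Cw_n\qquad\text{and}\qquad\|\mathbf E[S_n|\mathcal F_0]\|_\infty\ge\tfrac18(nw_n)^{1/4}\qquad\text{for all }n\ge1.$$

The next theorem gives Cramér type moderate deviations in terms of $\epsilon_n$ alone.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that, if $\epsilon_n\le c$, then for $0\le x\le c/\epsilon_n$,*
$$\Big|\ln\frac{\mathbf P(W_n\ge x)}{1-\Phi(x)}\Big|\le C\big(x^3\epsilon_n+(1+x)\epsilon_n|\ln\epsilon_n|\big),\tag{2}$$
$$\Big\|\ln\frac{\mathbf P(W_n\ge x|\mathcal F_0)}{1-\Phi(x)}\Big\|_\infty\le C\big(x^3\epsilon_n+(1+x)\sqrt{\epsilon_n}\big).\tag{3}$$
*Moreover, for $0\le x\le c\epsilon_n^{-1/3}$,*
$$\Big\|\frac{\mathbf P(W_n\ge x|\mathcal F_0)-\mu_n\varphi(x)}{1-\Phi(x)}-1\Big\|_\infty\le C\big(x^3\epsilon_n+(1+x)\epsilon_n|\ln\epsilon_n|\big).\tag{4}$$
*The same bounds hold for $(-X_i)$.*

**Remark 1.**

1. The right side of (2) is that of [6] for a martingale whose differences are bounded by $\epsilon_n$ and whose quadratic characteristic is within $\epsilon_n^2$ of $1$.

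2. If $v_n=O(1)$, both ratios tend to $1$ uniformly for $0\le x=o(n^{1/6})$. This range is optimal, as i.i.d. variables with nonzero third moment show. In the same situation, [4, Remark 1] assumes in addition that $\|\mathbf E[S_n|\mathcal F_0]\|_\infty=O(1)$ and obtains $o(n^{1/14}/\sqrt{\ln n})$. By Theorem 2.1(ii), that assumption can fail by a factor $n^{1/4}$.

3. The term $\sqrt{\epsilon_n}$ in (3) cannot be improved. To see this, apply (4) at $x=0$ to the sequences of Theorem 2.1(ii) with $w_n=o(n)$.

4. One may take $\sigma^2=\mathbf ES_n^2/n$, as in [4]. This choice at most doubles $v_n$.

5. We do not claim that (2) contains the bound of [4] for every choice of the block size used there. Nor do we determine the optimal range when $v_n$ grows like a positive power of $n$.

When $v_n$ has power growth, we can determine the Berry–Esseen exponent.

**Theorem 2.3.** *Let $0\le b<1$, and put*
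$$r_n=\begin{cases}n^{-1/2}\ln n,& b<1/5,\\ n^{-1/2}(\ln n)^2,& b=1/5,\\ n^{-5(1-b)/8},& b>1/5.\end{cases}$$

*(i) If $v_k\le Ak^b$ for all $k$, then for $n\ge2$ and $x\in\mathbf R$,*
$$\big\|\mathbf P(W_n\ge x|\mathcal F_0)-(1-\Phi(x))-\mu_n\varphi(x)\big\|_\infty\le Cr_ne^{-|x|},$$
*where $C$ depends only on $A,b,\sigma$ and $\|X_0\|_\infty$. In particular,*
$$|\mathbf P(W_n\ge x)-(1-\Phi(x))|\le Cr_ne^{-|x|}.$$

*(ii) Let $b>1/5$. There are $A,c>0$, depending only on $b$, with the following property. For every large $n$, some centered stationary sequence with values in $\{-1,1\}$ satisfies $v_k\le Ak^b$ for all $k$, with $\sigma=1$, and*
$$\sup_x|\mathbf P(W_n\le x)-\Phi(x)|\ge c\,n^{-5(1-b)/8}.$$

**Remark 2.**

1. The sequence in (ii) depends on $n$. Thus $n^{-5(1-b)/8}$ is the exact order of the worst case over the class. We do not prove that the logarithms are needed when $b\le1/5$.

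2. The factor $5/8$ is caused by the conditional mean. For martingale differences the left side in Lemma 4.4 below vanishes, and the same proof gives the rate $n^{-(1-b)}$ for $b>1/2$.

## 3. Applications

### 3.1. The Maxwell–Woodroofe condition

Theorem 2.1 shows which bounds on $v_n$ make condition (1) automatic.

**Proposition 3.1.** *Let $(w_n)$ be as in Theorem 2.1(ii). The bound $v_n=O(w_n)$ implies (1) for all the sequences under consideration if and only if $\sum_n n^{-5/4}w_n^{1/4}<\infty$.*

Indeed, if the series converges, monotonicity gives $w_n=o(n)$, and part (i) applies for large $n$. If it diverges, part (ii) gives a counterexample. For instance, $v_n=O(n/(\ln n)^p)$ with $p>0$ forces (1) exactly when $p>4$.

### 3.2. Mixing sequences and contracting Markov chains

As in [4], let
$$\eta_{1,n}=\sup_{k\ge n}\|\mathbf E[X_k|\mathcal F_0]\|_\infty,\qquad \eta_{2,n}=\sup_{k,l\ge n}\|\mathbf E[X_kX_l|\mathcal F_0]-\mathbf E[X_kX_l]\|_\infty.$$

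**Proposition 3.2.** *Assume that $\sum_kk(\eta_{1,k}+\eta_{2,k})<\infty$ and $\sigma^2=\sum_{k\in\mathbf Z}\mathbf E[X_0X_k]>0$. Then $v_n=O(1)$, and both ratios in (2) and (3) tend to $1$ uniformly for $0\le x=o(n^{1/6})$.*

Indeed, for $1\le k\le l$,
$$\|\mathbf E[X_kX_l|\mathcal F_0]-\mathbf E[X_kX_l]\|_\infty\le\min\{\eta_{2,k},\,2\|X_0\|_\infty\eta_{1,l-k}\}.$$
The right side is summable over $k\le l$: use the first bound when $l\le2k$ and the second otherwise. Also $|\mathbf ES_n^2-n\sigma^2|\le2\|X_0\|_\infty\sum_kk\eta_{1,k}$.

Section 3 of [4] gives conditions under which $\eta_{1,n}+\eta_{2,n}=O(n^{-\beta})$ for $\phi$-mixing sequences, functions of such sequences, and contracting Markov chains. When $\beta>2$, Proposition 3.2 applies in all three cases.

## 4. Proofs of Theorems

### 4.1. Preliminary lemmas

For $\theta\ge1$, put $N=n/\theta$ and
$$Z_t=\frac{S_{\lfloor\theta t\rfloor}}{\sigma\sqrt\theta},\qquad\mathcal G_t=\mathcal F_{\lfloor\theta t\rfloor},\qquad0\le t\le N.$$
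Then $W_n=Z_N/\sqrt N$. Write $\mathbf E_t$ and $\mathbf P_t$ for conditioning on $\mathcal G_t$. For $b\in[0,1)$, consider two conditions.

**(C1)** The jumps of $Z$ have modulus at most $1$, and for $s\le t$,
$$|\mathbf E_s(Z_t-Z_s)^2-(t-s)|\le\max\{1,t-s\}^b.$$

**(C2)** For $s\le t$ and $\ell\ge\max\{1,t-s\}$, we have $\mathbf E_s\exp\{10|Z_t-Z_s|/\sqrt\ell\}\le C$.

In this subsection, constants depend only on $b$. Lemmas 4.2–4.6 do not use stationarity, so they apply on any subinterval.

All stopping times below take finitely many values. Hence (C1) remains true when $s$ is a stopping time. For $h\ge1$ and stopping times $t-h\le\tau\le\tau'\le t$, it gives
$$\mathbf E_\tau(Z_{\tau'}-Z_\tau)^2\le8h.\tag{5}$$
Next, $2xy=(x+y)^2-x^2-y^2$. Therefore, if $\tau\le t\le t'\le t''\le\tau+H$ with $H\ge1$,
$$\big|\mathbf E_\tau[(Z_t-Z_\tau)(Z_{t''}-Z_{t'})]\big|\le3H^b.\tag{6}$$

**Lemma 4.1.** *Condition (C1) holds with $b=0$ for $\theta=2n\epsilon_n^2$. If $v_k\le Ak^b$ for all $k$, it holds with exponent $b$ for some $\theta$ depending only on $A,b,\sigma,\|X_0\|_\infty$. If (C1) holds for $\theta$, then (C1) and (C2) hold for $10^4\theta$.*

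*Proof.* The increment $Z_t-Z_s$ has $k$ summands, where $|k-\theta(t-s)|<1$. The error in (C1) is thus at most $(v_k+\sigma^2)/(\sigma^2\theta)$. Since $\sigma^2\le v_1+\|X_0\|_\infty^2$, the first two claims follow. Enlarging $\theta$ preserves (C1).

For (C2) we use the argument of John and Nirenberg [9]. Let $h\ge\max\{1,t-s\}$. Starting from $s$, stop each time $Z$ has moved by more than $4\sqrt h$ since the previous stop. Each move is at most $5\sqrt h$. By (5), each new stop occurs by time $t$ with conditional probability at most $1/2$. Hence $\mathbf P_s(|Z_t-Z_s|>5k\sqrt h)\le2^{-k}$, and
$$\mathbf E_s\exp\{|Z_t-Z_s|/(10\sqrt h)\}\le C.$$
Cutting an interval into $10^4$ equal pieces gives (C2) for $\ell\ge10^4$. This is (C2) for $\ell\ge1$ in the new time unit. ∎

The next lemma replaces an increment by a variable that is bounded above. The new variable has almost the same mean, and it is still almost orthogonal to the future.

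**Lemma 4.2.** *Assume (C1) with $b=0$. Let $1\le h\le t\le N$, and let $\tau\in[t-h,t]$ be a stopping time. There is a bounded $\mathcal G_t$-measurable variable $B$ such that, for every $R=Z_{t''}-Z_{t'}$ with $t\le t'\le t''\le N$,*
$$B\le32\sqrt h,\qquad|\mathbf E_\tau[B-(Z_t-Z_\tau)]|\le3/\sqrt h,\qquad|\mathbf E_\tau[BR]|\le10.$$

*Proof.* If $h<2$, take $B=0$. Let $h\ge2$, and assume the lemma for $h/2$. Put $s=t-h/2$ and $r=32\sqrt{h/2}$. Let $\tau'$ be the first time after $\tau$ at which $Z-Z_\tau>8\sqrt h$, or $t$ if there is no such time before $t$. By (5), $\mathbf P_\tau(\tau'<t)\le1/8$.

Let $B_1$ and $B_2$ be the variables given by the induction hypothesis for the increments
$$\Delta_1=Z_s-Z_{\tau'\wedge s}\qquad\text{and}\qquad\Delta_2=Z_t-Z_{\tau'\vee s}.$$
We may take $B_1=0$ on $\{\tau'\ge s\}$. Set
$$D=1-B_1/r\ge0,\qquad B'=B_1+DB_2,\qquad B=Z_{\tau'}-Z_\tau+\mathbf 1_{\{\tau'<t\}}B'.$$
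Since $r-B'=(r-B_1)(r-B_2)/r\ge0$, we have $B\le9\sqrt h+r\le32\sqrt h$.

The hypothesis on $B_1$ and (C1) give $|\mathbf E_{\tau'}B_1|\le r$, so $\mathbf E_{\tau'}D\le2$. Moreover,
$$B'-(Z_t-Z_{\tau'})=(B_1-\Delta_1)+D(B_2-\Delta_2)-r^{-1}B_1(Z_t-Z_s).$$
Condition the terms containing $B_2$ first on $\mathcal G_{\tau'\vee s}$. We obtain
$$|\mathbf E_{\tau'}[B'-(Z_t-Z_{\tau'})]|\le9\sqrt{2/h}+10/r\le14/\sqrt h,\qquad|\mathbf E_{\tau'}[B'R]|\le30.$$
Multiplying the first bound by $1/8$ gives the second claim. By (6), $|\mathbf E_\tau[(Z_{\tau'}-Z_\tau)R]|\le6$. Hence $|\mathbf E_\tau[BR]|\le6+30/8\le10$. ∎

**Lemma 4.3.** *Assume (C1). If $s\le t$ and $H\ge\max\{1,t-s\}$, then $|\mathbf E_s[Z_t-Z_s]|\le51H^{(1+b)/4}$.*

*Proof.* The case $t-s<1$ follows from the Cauchy–Schwarz inequality. Otherwise, divide time by $(t-s)^b$ and space by $(t-s)^{b/2}$. It then suffices to prove $|\mathbf E_0Z_N|\le51N^{1/4}$ when $b=0$ and $N\ge1$.

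Let $k=\lfloor\sqrt N\rfloor$ and $h=N/k$, so that $k\le h\le2\sqrt N$. Put $m_j=\mathbf E_{jh}[Z_N-Z_{jh}]$, and let $B_j$ be given by Lemma 4.2 for $[(j-1)h,jh]$. Suppose that $m_j\le a$ almost surely, for a constant $a\ge32\sqrt h$. Then
$$0\le\mathbf E_{(j-1)h}[(a-m_j)(a-B_j)]\le a^2-a\big(m_{j-1}-3/\sqrt h\big)+10.$$
Thus $m_{j-1}\le a+4/\sqrt h$. Starting from $m_k=0$ and $a=32\sqrt h$, we get
$$m_0\le32\sqrt h+4k/\sqrt h\le36\sqrt h\le51N^{1/4}.$$
The same argument applies to $-Z$. ∎

For the rest of this subsection assume (C1) and (C2). Put
$$\gamma=\frac{5\max\{b,1/6\}-1}{8},\qquad\Gamma(\ell)=\sum_{1\le2^k\le\ell}2^{k\gamma},\qquad\Gamma^*(N)=\sum_{1\le2^k\le N}\Gamma(2^k).$$
Note that $b-1/2\le\gamma<1/2$, and that $\Gamma$ is bounded when $b<1/5$.

Let $I=[s,t]$ have length $\ell\ge1$. We call a smooth function $u(r,z)$ on $I\times\mathbf R$ *caloric* if $\partial_ru+\frac12u''=0$, where primes denote derivatives in $z$. The function may depend on $\mathcal G_s$. Write $u_r=u(r,Z_r)$, and likewise $u'_r$ and $u''_r$. For $p=1,2$, set
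$$\|u\|_{I,p}=\max_{1\le i\le6-p}\ \sup_{r\in I,\,z\in\mathbf R}\ \ell^{i/2}|\partial_z^iu(r,z)|\,e^{-p|z-Z_s|/\sqrt\ell}.$$
For $J=[r,r+h]\subseteq I$, put $\Delta_J=Z_{r+h}-Z_r$ and
$$\Xi_J(u)=u_{r+h}-u_r-u'_r\Delta_J-\tfrac12u''_r(\Delta_J^2-h).$$
Taylor's formula, the heat equation and (C2) give, for $h\ge1$,
$$\mathbf E_s|\Xi_J(u)|\le C(h/\ell)^{3/2}\|u\|_{I,2}.\tag{7}$$
We say that $t'\in[t,N]$ is *admissible* for $I$ if $t'-s\le2\ell$, or if $b=0$ and $t'-s\le2\ell^{4/3}$.

**Lemma 4.4.** *Let $w$ be caloric on $I$, and let $t'$ be admissible. Then*
$$\big|\mathbf E_s[(w_t-w_s)(Z_{t'}-Z_t)]\big|\le C\|w\|_{I,2}\times\begin{cases}\ell^\gamma&\text{if }t'-s\le2\ell,\\1&\text{otherwise.}\end{cases}$$

*Proof.* Assume $\|w\|_{I,2}=1$. Put $H=t'-s$ and $R=Z_{t'}-Z_t$. For $h=\ell2^{-k}\ge1$, cut $I$ into intervals $J=[r,r+h]$, and let $\Sigma_h=\sum_Jw'_r\Delta_J$.

Consider $\sum_Jw''_r(\Delta_J^2-h)$. By (C1) and (C2), its predictable part has conditional $\mathbf L^1$ norm at most $Ch^{b-1}$. Its martingale part has conditional $\mathbf L^2$ norm at most $C\sqrt{h/\ell}$. Together with (7), this gives
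$$\mathbf E_s|w_t-w_s-\Sigma_h|\le C\big(\sqrt{h/\ell}+h^{b-1}\big).$$
The variable $w_t-w_s-\Sigma_h$ is $\mathcal G_t$-measurable, and $|\mathbf E_tR|\le51H^{(1+b)/4}$ by Lemma 4.3.

Next, $\Sigma_h-\Sigma_{2h}$ is a sum of $\ell/(2h)$ terms of the form $(w'_{r+h}-w'_r)(Z_{r+2h}-Z_{r+h})$. We have $\mathbf E_s|w'_{r+h}-w'_r|\le C\sqrt h/\ell$. Conditioning on $\mathcal G_{r+h}$ and using (6), we get
$$|\mathbf E_s[(\Sigma_h-\Sigma_{2h})R]|\le CH^b/\sqrt h.$$
Also $|\mathbf E_s[\Sigma_\ell R]|\le3H^b/\sqrt\ell$. Summing over the scales yields
$$|\mathbf E_s[(w_t-w_s)R]|\le C\Big(\frac{H^b}{\sqrt h}+H^{(1+b)/4}\Big(\sqrt{\frac h\ell}+h^{b-1}\Big)\Big).$$
After a change of $C$, this holds for every real $h\in[1,\ell]$.

If $H\le2\ell$, we may assume $b\ge1/6$, since (C1) weakens as $b$ grows. Take $h=\ell^{(1+3b)/4}$. Then $h^{b-1}\le\sqrt{h/\ell}$, and the right side is at most $C\ell^{(5b-1)/8}$. If $b=0$ and $H\le2\ell^{4/3}$, take $h=\ell^{1/3}$. ∎

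**Lemma 4.5.** *Let $[s_0,t']$ be partitioned into intervals $I$ of length $|I|\ge1$, for each of which $t'$ is admissible. If $u$ is caloric on $[s_0,t']$, then*
$$\big|\mathbf E_{s_0}[u_{t'}-u_{s_0}-u'_{s_0}(Z_{t'}-Z_{s_0})]\big|\le C\sum_I|I|^{-1/2}\,\Gamma(|I|)\,\mathbf E_{s_0}\|u\|_{I,1}.$$

*Proof.* Let $V_r=u_r+u'_r(Z_{t'}-Z_r)$. For $I=[s,t]$ of length $\ell$,
$$V_t-V_s=\Xi_I(u)+\tfrac12u''_s(\Delta_I^2-\ell)+(u'_t-u'_s)(Z_{t'}-Z_t).$$
It suffices to prove $|\mathbf E_s[V_t-V_s]|\le C\ell^{-1/2}\Gamma(\ell)$ when $\|u\|_{I,1}=1$. For the second term this follows from (C1). For the third it follows from Lemma 4.4, since $\|u'\|_{I,2}\le\ell^{-1/2}$.

To treat $\Xi_I$, let $J=[r,r+2h]\subseteq I$ have halves $J_1,J_2$, with $h\ge1$. Put $w(\cdot,z)=u'(\cdot,z)-u''_rz$. This function is caloric on $J_1$, and
$$\Xi_J(u)-\Xi_{J_1}(u)-\Xi_{J_2}(u)=(w_{r+h}-w_r)\Delta_{J_2}+\tfrac12(u''_{r+h}-u''_r)(\Delta_{J_2}^2-h).$$
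Since $w'=u''-u''_r$ vanishes at $(r,Z_r)$, the mean value theorem gives
$$\|w\|_{J_1,2}\le Ch\ell^{-3/2}e^{|Z_r-Z_s|/\sqrt\ell}.$$
By Lemma 4.4, (C1) and (C2), the conditional expectation of the preceding difference has modulus at most
$$C\ell^{-3/2}(h^{1+\gamma}+h^{1/2+b})\le C\ell^{-3/2}h^{1+\gamma}.$$
Bisect $I$ repeatedly until the lengths lie in $[1,2)$. The scale $h$ contributes at most $C\ell^{-1/2}h^\gamma$. By (7), the final intervals contribute at most $C\ell^{-1/2}$ in total. ∎

**Lemma 4.6.** *There is $c_0>0$ with the following property. Let $M\ge2$ be an integer, $L=N/M$ and $0\le\lambda\le L^{-1/2}$. Assume that $M\le c_0\sqrt L$, and that $M=2$ or $b=0$. Put $\psi(y)=e^{-\lambda y+\lambda^2N/2}$ and $\mu=\mathbf E_0Z_N/\sqrt N$. Then*
$$\mathbf E_0e^{\lambda Z_{jL}}\le Ce^{\lambda^2jL/2},\qquad0\le j\le M,\tag{8}$$
*and, for all $x\in\mathbf R$,*
$$\big|\mathbf P_0(Z_N\ge x\sqrt N)-(1-\Phi(x))-\mu\varphi(x)\big|\le C\,\frac{M+\Gamma^*(N)}{\sqrt N}\,\psi(x\sqrt N).\tag{9}$$
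*Inequality (9) also holds with $>$ in place of $\ge$.*

*Proof.* Cut $[0,N]$ into $M$ blocks of length $L$, and let $q=\lceil L^{1/3}\rceil\ge2$. The right end of a group of at most $q$ consecutive blocks is admissible for each block in the group. By Lemma 4.3, $|\mathbf E_0Z_N|\le C\sqrt L$.

*Step 1: exponential moments.* If $M=2$, (8) follows from (C2). Let $b=0$ and $u(r,z)=e^{\lambda z-\lambda^2r/2}$, and put $K=\max_j\|\mathbf E_0u_{jL}\|_\infty<\infty$. On a block $I=[s,t]$ we have $\|u\|_{I,1}\le u_s$. Split $[0,jL]$ into at most $1+M/q$ groups, and apply Lemmas 4.5 and 4.3 to each group. Since $\lambda(qL)^{1/4}\le2L^{-1/6}$, we get
$$K\le1+CK\big((1+M/q)L^{-1/6}+ML^{-1/2}\big).$$
For small $c_0$ this gives $K\le2$.

*Step 2: smoothing.* Let $\kappa\ge1$ be a constant to be fixed below. We take $c_0$ small enough that $L\ge2\kappa$. Until $\kappa$ is fixed, $C$ does not depend on it. For $y\in\mathbf R$, let
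$$u(r,z)=\Phi\big((z-y)/\sqrt\rho\big),\qquad\rho=N+\kappa-r.$$
The identity $\varphi(\zeta)=e^{\lambda\sqrt\rho\,\zeta+\lambda^2\rho/2}\varphi(\zeta+\lambda\sqrt\rho)$ gives, for $1\le i\le5$,
$$|\partial_z^iu(r,z)|\le C\rho^{-1/2}(\lambda+\rho^{-1/2})^{i-1}e^{\lambda(z-y)+\lambda^2\rho/2}.\tag{10}$$
Let $\widetilde Z$ be the sum of $Z_N$ and an independent $\mathcal N(0,\kappa)$ variable. Define
$$F(y)=\mathbf P_0(\widetilde Z>y)=\mathbf E_0u_N,\qquad G(y)=u_0+u'_0\mathbf E_0Z_N,\qquad D=\sup_y\frac{\|F(y)-G(y)\|_\infty}{\psi(y)}.$$
Chernoff's bound and (10) show that $D<\infty$. By (10), $|G'(y)|\le CN^{-1/2}\psi(y)$.

Suppose that $\kappa\le\ell\le L/2$ and $N-s\le2\ell$. Then $\mathbf E_s(\widetilde Z-Z_s)^2\le5\ell$, so Chebyshev's inequality gives
$$\mathbf P_0(|Z_s-y|\le\sqrt\ell)\le2\mathbf P_0(|\widetilde Z-y|\le5\sqrt\ell)\le C\psi(y)\big(\sqrt{\ell/N}+D\big).$$
Sum this over the points $y+j\sqrt\ell$, $j\in\mathbf Z$. Since $\lambda\sqrt\ell\le2^{-1/2}$, we obtain
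$$\mathbf E_0e^{-|Z_s-y|/\sqrt\ell}\le C\psi(y)\big(\sqrt{\ell/N}+D\big).\tag{11}$$

*Step 3: the bound on $D$.* Form groups of $q$ blocks, starting from the right end $N$. The leftmost group may be shorter. Cut the last block into successive pieces of lengths $L/2,L/4,\dots,\ell_*,\ell_*$, where $\kappa\le\ell_*<2\kappa$. Apply Lemma 4.5 to each group, with the last block replaced by its pieces. There are three kinds of terms.

First consider the block $I$ ending at $N-jL$, where $1\le j<M$. By (10) and (8), $\mathbf E_0\|u\|_{I,1}\le Cj^{-1/2}\psi(y)$. These blocks contribute at most
$$C\Gamma(L)\sqrt{M/L}\,\psi(y)\le CN^{-1/2}(M+\Gamma^*(N))\psi(y).$$

Next, on a piece $I=[s,t]$ of length $\ell$, we have $\ell/2\le\rho\le3\ell$. Hence $\|u\|_{I,1}\le Ce^{-|Z_s-y|/\sqrt\ell}$. By (11), the pieces contribute at most
$$C\psi(y)\Big(N^{-1/2}\Gamma^*(N)+D\sum_{\text{pieces}}\ell^{-1/2}\Gamma(\ell)\Big).$$
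Since $\gamma<1/2$, we can fix $\kappa$ so that the term containing $D$ is at most $D\psi(y)/2$.

Finally, each group $[s,t']$ gives a term $\mathbf E_0[u'_s(Z_{t'}-Z_s)]$. If $M\le q$, there is one group, and its term is $u'_0\mathbf E_0Z_N$. If $M>q$, then $b=0$. By Lemma 4.3, (8) and (10), the $i$-th group from the right gives at most $C(qL)^{1/4}(iqL)^{-1/2}\psi(y)$. These terms sum to at most
$$Cq^{-3/4}L^{-1/4}\sqrt M\,\psi(y)\le CMN^{-1/2}\psi(y).$$
In this case we also have $|u'_0\mathbf E_0Z_N|\le CN^{-1/4}\psi(y)\le CMN^{-1/2}\psi(y)$, because $M^3\ge L$.

Altogether, $D\le CN^{-1/2}(M+\Gamma^*(N))+D/2$.

*Step 4: removing the smoothing.* Both $\mathbf 1_{\{Z_N\ge y\}}$ and $\mathbf 1_{\{Z_N>y\}}$ differ from $u_N$ by at most $Ce^{-|Z_N-y|/\sqrt\kappa}$. This error is controlled by (11), with $s=N$ and $\ell=\kappa$. By (10) and the heat equation, replacing $N+\kappa$ by $N$ in $G$ costs at most $CN^{-1/2}\psi(y)$. This proves (9). ∎

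### 4.2. Proof of Theorem 2.1(i)

Take $\theta=2n\epsilon_n^2$, so that $N=1/(2\epsilon_n^2)$. If $N\ge1$, Lemmas 4.1 and 4.3 give $|\mu_n|\le51N^{-1/4}\le61\sqrt{\epsilon_n}$. Otherwise $1/2<\epsilon_n^2\le1$, and $|\mu_n|\le\sqrt2$ by the Cauchy–Schwarz inequality. ∎

### 4.3. Proof of Theorem 2.2

By Lemma 4.1, we may assume (C1) and (C2) with $b=0$, and with $\epsilon:=N^{-1/2}$ equal to an absolute multiple of $\epsilon_n$. Then $\Gamma^*(N)\le C|\ln\epsilon|$. We use throughout that $1-\Phi(x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$.

First let $0\le x\le c_1\epsilon^{-1/3}$, with $c_1$ and $\epsilon$ small. Lemma 4.6 applies with $M=\lceil x^2\rceil+2$ and $\lambda=x/\sqrt N$. Since $\psi(x\sqrt N)=e^{-x^2/2}$, it gives (4). By Lemma 4.3, $|\mu_n|\le51\sqrt\epsilon$. Hence, for small $c_1$ and $\epsilon$,
$$\tfrac12\le\frac{\mathbf P_0(Z_N\ge x\sqrt N)}{1-\Phi(x)}\le2,\tag{12}$$
and (3) follows in this range. Taking expectations in (4) and using $\mathbf E\mu_n=0$ gives (2).

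Now let $c_1\epsilon^{-1/3}\le x\le c_2/\epsilon$. Put
$$k=\lceil8x^3\epsilon/c_1^3\rceil,\qquad a=x/\sqrt k,\qquad\epsilon'=\epsilon\sqrt k.$$
Then $(2a)^3\epsilon'\le c_1^3$ and $a^2\ge c_1^3/(9c_2)$. For small $c_2$, therefore, $a\ge2$ and $\epsilon'$ is small.

Cut $[0,N]$ into $k$ equal intervals. Let $U_1,\dots,U_k$ be the corresponding increments divided by $\sqrt{N/k}$, so that $\{W_n\ge x\}=\{\sum U_i\ge ka\}$. Write $\mathbf P^i$ and $\mathbf E^i$ for conditioning at the start of the $i$-th interval. The preceding results apply on each interval, with $\epsilon'$ in place of $\epsilon$.

For every real $y$,
$$1-\Phi(y)\le a^{-1}e^{-ay+a^2/2}\qquad\text{and}\qquad\varphi(y)\le e^{-ay+a^2/2}.$$
Since $\epsilon'\le Ca^{-3}$, Lemmas 4.3 and 4.6 give
$$\mathbf P^i(U_i\ge y)\le Ca^{-1}e^{-ay+a^2/2},\qquad\mathbf E^ie^{aU_i}\le Ce^{a^2/2}.$$
Use the first bound for $U_k$ and the second for the other increments. We get
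$$\mathbf P_0(W_n\ge x)\le C^ka^{-1}e^{-x^2/2}.$$

For the lower bound, (12) shows that $\mathbf P^i(U_i\ge y)\ge\frac12(1-\Phi(y))$ for $0\le y\le2a$. Thus, for every nonnegative nondecreasing $f$,
$$\mathbf E^if(U_i)\ge\tfrac12\int_{-1}^1f(a+t)\varphi(a+t)\,dt.$$
Iterate this inequality, and keep only those $t\in[-1,1]^k$ with $0\le\sum t_i\le1/a$. This set has volume at least $1/a$. Indeed, choose $t_1,\dots,t_{k-1}$ so that their partial sums stay in $[-1/2,1/2]$, and then choose $t_k$. On this set, $\prod\varphi(a+t_i)\ge\varphi(1)^ke^{-1-x^2/2}$. Hence
$$\mathbf P_0(W_n\ge x)\ge C^{-k}a^{-1}e^{-x^2/2}.$$

Since $a^{-1}=\sqrt k/x$, the logarithm in (3) has modulus at most $Ck\le Cx^3\epsilon$. Taking expectations in the upper and lower bounds gives (2). The hypotheses are unchanged when $(X_i)$ is replaced by $(-X_i)$. ∎

### 4.4. Proof of Theorem 2.3(i)

By Lemma 4.1, (C1) and (C2) hold with $N\asymp n$. The definition of $\gamma$ gives $N^{-1/2}\Gamma^*(N)\le Cr_n$. For large $n$, apply Lemma 4.6 with $M=2$ and $\lambda=N^{-1/2}$. Use it for $Z$ when $x\ge0$, and for $-Z$ when $x<0$. For bounded $n$ the claim is immediate, since $W_n$ is bounded. The last assertion follows from $\mathbf E\mu_n=0$. ∎

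### 4.5. Proofs of Theorems 2.1(ii) and 2.3(ii)

We first construct a walk with a large drift and almost exact conditional second moments. It is a Bessel walk reflected at a receding barrier.

**Lemma 4.7.** *Let $m\ge1$ be an integer and $0<\delta\le1/256$. There are random signs $\xi_1,\dots,\xi_m$, with partial sums $U_k$, such that for $0\le j\le k\le m$,*
$$\big|\mathbf E[(U_k-U_j)^2|\xi_1,\dots,\xi_j]-(k-j)\big|\le256\,\delta(k-j),$$
$$0\le\mathbf E[U_k-U_j]\le\frac{2\delta^{1/4}(k-j)}{\sqrt m},\qquad\mathbf EU_m\ge\tfrac12\delta^{1/4}\sqrt m.$$

*Proof.* Let $z=\sqrt m\,\delta^{-1/4}\ge4\sqrt m$, $\nu=z/(2m)$ and $Y_0=z$. Write $\mathbf E_j$ for conditioning on $\xi_1,\dots,\xi_j$. Define
$$\mathbf P_{k-1}(\xi_k=\pm1)=\tfrac12(1\pm1/Y_{k-1}),\qquad Y_k=\max\{Y_{k-1}+\xi_k,\ z-\nu k\}.$$
Then $Y_k\ge z/2$ and $\mathbf E_{k-1}\xi_k=1/Y_{k-1}$, which gives the bounds on $\mathbf E[U_k-U_j]$.

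Put $p_k=Y_k-Y_{k-1}-\xi_k\ge0$ and
$$d_k=\frac1{Y_{k-1}+\xi_k}-\frac1{Y_k}\in[0,\,8z^{-2}p_k].$$
A direct computation gives, for $k>j$,
$$\mathbf E_{k-1}\frac{U_k-U_j}{Y_{k-1}+\xi_k}=\frac{U_{k-1}-U_j}{Y_{k-1}}.$$
Consequently,
$$\mathbf E_j\frac{U_k-U_j}{Y_k}=-\sum_{j<i\le k}\mathbf E_j[(U_i-U_j)d_i].\tag{13}$$

Let $\Theta_j=\max_{j\le i\le m}\{U_j-U_i-\nu(i-j)/2\}$. The process $\exp\{\nu(U_j-U_i)-\nu^2(i-j)/2\}$, $i\ge j$, is a supermartingale. Hence $\mathbf P_j(\Theta_j>y)\le e^{-\nu y}$.

If $i>j$ and $p_i>0$, then $Y_i=z-\nu i$, while $Y_j\ge z-\nu j$. Therefore
$$0<p_{j+1}+\dots+p_i\le U_j-U_i-\nu(i-j).$$
It follows that $|U_i-U_j|\le2\Theta_j$ for such $i$, and that $\sum_{i>j}p_i\le\Theta_j$. The modulus of (13) is thus at most
$$16z^{-2}\mathbf E_j\Theta_j^2\le32(z\nu)^{-2}=128\,\delta.$$
The first claim now follows from
$$\mathbf E_j[(U_{k+1}-U_j)^2-(U_k-U_j)^2]=1+2\mathbf E_j[(U_k-U_j)/Y_k].$$

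Finally, $\mathbf EY_k\le z+2m/z+\mathbf E\Theta_0\le z+4m/z\le2z$. Jensen's inequality gives $\mathbf EU_m\ge m/(2z)$. ∎

*Words.* A word with parameters $(m,\delta)$ consists of two parts.

- The *drift part* is $\omega\xi_1,\dots,\omega\xi_m$, where $\omega$ is a symmetric sign independent of the $\xi_k$.
- The *correcting part* consists of $m$ independent pairs of symmetric signs, independent of the rest of the word. Each pair has correlation $-(\mathbf EU_m^2-m)/(2m)$, which has modulus at most $128\,\delta$.

A word has the following properties.

(a) Every letter is centered, and the sum of all the letters has second moment equal to the length of the word.

(b) Given the first $j$ letters, and given $\omega$ if the drift part starts at or before letter $j+1$, the sum of the next $k$ letters has conditional second moment within $C\delta k$ of $k$.

Concatenate independent words with i.i.d. parameters and finite mean length. Let $(X_i)$ be the stationary version of the resulting sequence: the word at the origin is size-biased, and the position in it is uniform. Let $\mathcal F_k$ record

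- the letters up to time $k$;
- the parameters and starting points of the words beginning at or before time $k+1$;
- the signs $\omega$ of the drift parts beginning at or before time $k+1$.

Given $\mathcal F_0$ and the parameters of all the words, $S_k$ is a sum of independent pieces, one from each word that meets $[1,k]$. All pieces but the first are centered. By (a), only the first and last pieces contribute to $\mathbf E[S_k^2|\mathcal F_0]-k$. Their contributions are bounded by (b).

*Proof of Theorem 2.1(ii).* Give every $m\ge1$ a positive probability, with finite mean, and take $\delta=w_m/(256m)$. A piece of $S_k$, $k\le n$, lying in a word with parameter $m$ contributes at most
$$C\min\{n,3m\}\,w_m/m\le3Cw_n.$$
Thus $v_n\le Cw_n$. With positive probability, a word with $m=n$ and $\omega=1$ begins at time $1$. This event belongs to $\mathcal F_0$, and on it Lemma 4.7 gives $\mathbf E[S_n|\mathcal F_0]\ge\frac18(nw_n)^{1/4}$. ∎

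*Proof of Theorem 2.3(ii).* We add a prefix to each word and let it influence the sign $\omega$. Let $h\ge2$ divide $m$, with $h\le m\delta^{3/4}$. The prefix consists of $m$ independent symmetric signs, divided into blocks of length $h$ with sums $\Delta_j$. Put
$$\chi_j=\mathbf 1_{\{\Delta_j^2>h\}}-\mathbf P(\Delta_j^2>h),\qquad\Lambda=\tfrac12\operatorname{Im}\prod_{j=1}^{m/h}\big(1+\mathrm i\,\chi_j\sqrt{h/m}\big).$$
Then $|\Lambda|\le\sqrt e/2<1$ and $\mathbf E\Lambda=0$. Choose $\omega$ with conditional mean $\Lambda$ given the prefix. The $\xi_k$ and the correcting part are independent of the prefix and of $\omega$.

We check (a) and (b). The variable $\Lambda$ is unchanged when all the signs in one block are reversed. This gives (a). For (b), the only new term is the cross term between the unexposed part of the prefix and the drift part. By the same symmetry, entirely unexposed blocks contribute nothing. The current block contains at most $h$ unexposed signs, and $\Lambda$ is affine in the corresponding $\chi_j$, with slope of modulus at most $\sqrt{h/m}$. By Lemma 4.7, the cross term has modulus at most
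$$2\sqrt h\,\sqrt{h/m}\cdot\frac{2k\delta^{1/4}}{\sqrt m}\le4\delta k.$$
So (b) holds.

Consider now a string of consecutive letters in one word. Write its sum as $P+\omega Q+R$, according to the three parts. By independence and symmetry, its third moment is $3\,\mathbf E[P^2\Lambda]\,\mathbf EQ$. If $P_j$ is the part of $P$ in block $j$, then
$$\mathbf E[P^2\Lambda]=\tfrac12\sqrt{h/m}\sum_j\mathbf E[P_j^2\chi_j].$$
This has modulus at most $\sqrt{mh}$. For a complete word it is at least $c\sqrt{mh}$, because
$$\mathbf E[\Delta_j^2\chi_j]=\tfrac12\mathbf E|\Delta_j^2-h|\ge ch.$$
Thus a complete word has third moment at least $cm\sqrt h\,\delta^{1/4}$, and every string has third moment at least $-Cm\sqrt h\,\delta^{1/4}$. Both constants are absolute.

Fix a large absolute integer $K$. For large $n$, give all words the same parameters:
$$\delta=\frac{n^{b-1}}{256},\qquad h=\Big\lfloor\frac{n\delta^{3/4}}{8K}\Big\rfloor,\qquad m=h\Big\lfloor\frac n{4Kh}\Big\rfloor.$$
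Then $m\asymp n$, $h\asymp m\delta^{3/4}$ and $h\le m\delta^{3/4}$. Words have length $4m\le n$. Hence
$$v_k\le C\delta\min\{k,n\}\le Ak^b\qquad\text{for all }k.$$
Given the position of the origin, $S_n$ is a sum of independent centered pieces. At least $K-1$ of them are complete words, and at most two are not. For $K$ large enough, therefore,
$$\mathbf EW_n^3\ge c\,n^{-3/2}m\sqrt h\,\delta^{1/4}\ge c\,\delta^{5/8}\ge c\,r_n.$$

Let $d$ be the Kolmogorov distance between $W_n$ and the standard normal law. By part (i), for every $a\ge1$,
$$c\,r_n\le\mathbf EW_n^3=\int_{\mathbf R}3x^2\big(\mathbf P(W_n\ge x)-1+\Phi(x)\big)\,dx\le2a^3d+Cr_ne^{-a/2}.$$
The constants do not depend on $n$. Choosing a large fixed $a$ gives $d\ge c'r_n$. ∎
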